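# HIDDEN TREATMENTS WITHOUT OUTCOME RELEVANCE: ROOT-$n$ ESTIMATION AND ITS SHARP SMOOTHNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a binary treatment is seen only through two noisy proxies, semiparametric methods use the outcome as a third measurement. They therefore assume that the treatment affects the outcome at every covariate value. Where it does not, their nuisance functions are not identified. We remove this assumption. Suppose that the treatment and proxy mechanisms are $\alpha$-smooth and the outcome regressions are $\beta$-smooth in $d$ covariates. If $\alpha>d/4$ and $\alpha+\beta>d/2$, we estimate the average treatment effect, and the gain from any treatment rule, at the root-$n$ rate uniformly over the model. The conditional effect may vanish, be arbitrarily small, or change sign anywhere. If either inequality is strictly reversed, no estimator attains this rate. At every law whose conditional effect is nonzero almost surely, our estimator is asymptotically equivalent to the oracle that knows all latent nuisance functions. We also find the minimax exponent below the threshold when $\beta\le2\alpha$, and show that no amount of smoothness of the observed law can replace smoothness of the hidden mechanism.

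## 1 INTRODUCTION

Personalized decisions matter when a treatment helps some people and fails to help, or harms, others. Often the treatment itself is not recorded, and one sees only a misclassified surrogate and a second proxy. Zhou & Tchetgen Tchetgen (2024) developed semiparametric theory for average effects in this setting. The Latent Causal Forest (Anonymous, n.d.) uses their score to estimate the conditional average treatment effect (CATE), with treatment rules as its motivation.

Both papers assume *outcome relevance*: given the covariates, the outcome depends on the hidden treatment. For a binary outcome, or one with additive noise, this says that the CATE is never zero. It excludes any subgroup without an effect. It also excludes any continuous CATE that changes sign, which is when a personalized rule beats both constant rules. The continuous-outcome simulation of the Latent Causal Forest, with CATE $x_1+x_2$, is an example. Where relevance fails, the observed conditional law determines neither the propensity score nor the misclassification probabilities. The nuisance rates assumed by existing theory then cannot hold uniformly.

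We ask whether root-$n$ inference survives, and determine when it does. The answer depends on

$$s=\alpha+\min(\alpha,\beta).$$

Uniform root-$n$ estimation is possible if $s>d/2$ and impossible if $s<d/2$. When $\beta\le\alpha$, this is the threshold that already applies to an observed treatment (Robins et al., 2009).

Our estimator never estimates a latent nuisance function. We write the CATE as an average of stationary values of quadratic forms. These forms are indefinite and may vanish, but they have smooth stationary points. We stabilize them with an *imaginary* ridge penalty on a tree of cubes, and remove the sampling bias one level at a time.

### 1.1 RELATED WORK

**Hidden binary treatment.** Recovering two latent classes from the moments of three measurements is classical (Lazarsfeld & Henry, 1968). Mahajan (2006) and Hu (2008) identify regressions with a misclassified regressor. The influence-function theory of Zhou & Tchetgen Tchetgen (2024), and its extension by Guo et al. (2026), start from identification of the full latent law. DiTraglia & García-Jimeno (2017) observed that misclassification rates are weakly identified when the effect is small, and gave robust inference in a finite-dimensional model. To our knowledge, no uniform root-$n$ result was available with nonparametric covariate adjustment.

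**Functionals of weakly identified functions.** Bennett et al. (2023) obtain root-$n$ inference for a strongly identified functional of an unidentified function. For our equation (2) below, their condition amounts to $\mathbb E[\tau(X)^{-2}]<\infty$, where $\tau$ is the CATE. This fails whenever a Lipschitz CATE changes sign. Their complexity condition also requires Hölder smoothness above $d$, whereas ours requires $d/4$.

**Bias reduction and lower bounds.** Estimating products from independent subsamples is an established device (Nemirovski, 2000; Newey & Robins, 2018). Resolvent recursions on trees with an imaginary spectral parameter come from the theory of disordered systems (Abou-Chacra et al., 1973). Our lower bounds use moment matching, following Lepski et al. (1999). Two of them exploit a rough covariate density, a difficulty known from problems without latent variables (Robins et al., 2008; Aronow & Lopatto, 2026; Hou & Li, 2026). The third is caused by a vanishing effect and is specific to hidden treatments.

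## 2 PROBLEM STATEMENT

### 2.1 SETUP

We observe $n$ independent copies of $O=(X,A,Z,Y)$. The covariate $X\in[0,1]^d$ has density $p$, the surrogate $A$ and proxy $Z$ are binary, and $Y\in[0,1]$. The treatment $A^*\in\{0,1\}$ is hidden. Write $e(x)=\Pr(A^*=1\mid X=x)$. Let $g_a(x),h_a(x),m_a(x)$ be the means of $A,Z,Y$ given $A^*=a$ and $X=x$. Fix $\alpha,\beta>0$, $c_0\in(0,1/4]$ and $\Lambda\ge2$.

**Assumption 2.1 (Consistency and ignorability)** $Y=Y(A^*)$ and $\{Y(0),Y(1)\}\perp A^*\mid X$.

**Assumption 2.2 (Conditional independence)** $A$, $Z$ and $Y$ are mutually independent given $(A^*,X)$.

**Assumption 2.3 (Overlap and proxy strength)** $c_0\le e\le1-c_0$, $\;g_1-g_0\ge c_0$, and $|h_1-h_0|\ge c_0$.

**Assumption 2.4 (Smoothness)** The functions $e,g_0,g_1,h_0,h_1$ have $\alpha$-Hölder norm at most $\Lambda$, and $m_0,m_1$ have $\beta$-Hölder norm at most $\Lambda$. The unknown density satisfies $c_0\le p\le1/c_0$ and need not be smooth.

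Call this model $\mathcal P$. It places no lower bound on the size of the CATE $\tau=m_1-m_0$. For a known measurable weight with $|\omega|\le1$, the target is

$$\psi=\mathbb E[\omega(X)\tau(X)].$$

The weight $\omega=1$ gives the average treatment effect (ATE). An indicator weight gives the gain from treating that set over treating nobody.

### 2.2 ESTIMATION UNDER OUTCOME RELEVANCE

Put $\tilde A=(A-g_0)/(g_1-g_0)$ and $\tilde Z=(Z-h_0)/(h_1-h_0)$, with all functions evaluated at $X$. Existing estimators average an estimate of the score

$$\Gamma=\frac{\tilde A\tilde Z\,(Y-m_1)}{e}-\frac{(1-\tilde A)(1-\tilde Z)(Y-m_0)}{1-e}+\tau. \tag{1}$$

For binary $Y$, its centered version is the efficient influence function of the ATE (Zhou & Tchetgen Tchetgen, 2024).

If $Y$ is independent of $A^*$ at $x$, the five values $e,g_0,g_1,h_0,h_1$ affect the observed law only through the three parameters of the law of $(A,Z)$. Hence no estimator of these functions is uniformly consistent over $\mathcal P$.

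## 3 ESTIMATION WITHOUT OUTCOME RELEVANCE

### 3.1 IDENTIFICATION BY A STATIONARY VALUE

Let $W=(A,Z,AZ,Y,AY,ZY,AZY)$ and $\mu(x)=\mathbb E[W\mid X=x]$.

**Lemma 3.1 (Identification)** *For $\theta\in[0,2\pi]$ there are a known real symmetric $2\times2$ matrix $T_\theta(\mu)$ and a known vector $w_\theta(\mu)\in\mathbb R^2$ with the following properties. Their entries are polynomials of degree at most six in $\mu$, with bounded coefficients, and are linear in the last four coordinates of $\mu$. For every law in $\mathcal P$ there are functions $u_\theta:[0,1]^d\to\mathbb R^2$, with uniformly bounded $\alpha$-Hölder norms, such that*

$$T_\theta(\mu(x))\,u_\theta(x)=w_\theta(\mu(x)),\qquad \tau(x)=\frac1{2\pi}\int_0^{2\pi}u_\theta(x)^\top T_\theta(\mu(x))\,u_\theta(x)\,d\theta. \tag{2}$$

*The matrix $T_\theta(\mu(x))$ is invertible if $\tau(x)\ne0$ and is zero otherwise.*

The proof, with explicit formulas, is in Appendix A. We now fix $\theta$, drop it from the notation, and estimate

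$$\Psi=\int p\,\omega\,u^\top Tu.$$

This is the stationary value of $f\mapsto\int p\,\omega\,(2w\cdot f-f^\top Tf)$.

### 3.2 AN IMAGINARY RIDGE ON A TREE

Fix a target exponent $r\in(0,1/2]$ with $r<s/d$. For a small $\delta>0$, let $k_0=0$, $k_{j+1}=\lfloor(1+\delta)k_j\rfloor+1$ and $\ell_j=2^{-k_j}$. Level $j$ of the tree consists of the dyadic cubes of side $\ell_j$. The leaves form the last level $J$ with $\ell_J^d\ge n^{\delta-1}$, so $J=O(\log\log n)$. Set

$$\ell=\ell_J,\qquad \sigma=\frac{\alpha}{1+2\delta},\qquad\rho=C_0n^{-r},\qquad\lambda_j=\rho\,\ell_j^{d-2\sigma},$$

where $C_0\ge1$ is a large constant. Since $\ell\le2n^{-(1-\delta)/((1+\delta)d)}$ and $rd<s\le2\alpha$, we can choose $\delta$ so that, for large $n$,

$$\ell^{s}\le n^{-r-\delta},\qquad\ell^{2\sigma-\delta}\le n^{-r}. \tag{3}$$

Let $\Pi$ be the space of $\mathbb C^2$-valued polynomials of degree at most $\lceil\alpha\rceil$. At a level-$j$ cube $I$ with center $x_I$, give $f\in\Pi$ the coordinates $(2^j\ell_j)^{|k|}\partial^kf(x_I)/k!$. These define a norm $|f|_I$ and a dot product $f\cdot f'$. Dot products and transposes never involve conjugation.

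A *form* is a symmetric bilinear form $Q[v,v']$ on pairs $v=(z,f)\in\mathbb C\oplus\Pi$, and $Q[v]=Q[v,v]$. We identify $f$ with $(0,f)$. Write $G$ for the $\Pi\times\Pi$ block of $Q$ and $Q^\Pi$ for its $\Pi$-rows. Call $Q$ *dissipative* if $\operatorname{Im}G\succeq0$. For such a form, define

$$S_I(Q)[v]=\operatorname*{stat}_{\xi\in\Pi}\{Q[v+\xi]+\mathrm i\lambda_j\,\xi\cdot\xi\},$$

where stat denotes the stationary value. Equivalently, $S_I(Q)=Q-(Q^\Pi)^\top(G+\mathrm i\lambda_j)^{-1}Q^\Pi$.

A real ridge could cancel an eigenvalue of $G$. The imaginary ridge always gives $\|(G+\mathrm i\lambda_j)^{-1}\|\le1/\lambda_j$. Moreover, the $\Pi\times\Pi$ block of $S_I(Q)$ is $\mathrm i\lambda_j+\lambda_j^2(G+\mathrm i\lambda_j)^{-1}$. This block has norm at most $2\lambda_j$, and $S_I(Q)$ is again dissipative.

Given dissipative leaf forms $Q_L$, define

$$Q_I=\sum_{I'\text{ child of }I}S_{I'}(Q_{I'}),\qquad\Psi_\rho=S_{\rm root}(Q_{\rm root})[(1,0)]. \tag{4}$$

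The threshold $d/4$ can be read from this construction. The total penalty needed to represent $u$ is $O(\rho)$ because $\sigma<\alpha$. When $\rho\asymp n^{-1/2}$, the ratio of the noise in a cube, $(\ell_j^d/n)^{1/2}$, to $\lambda_j$ is of order $\ell_j^{2\sigma-d/2}$. This is small at fine levels when $\sigma>d/4$.

### 3.3 LEARNING THE FORMS

**Sample splitting.** Let $K=\lceil1+4\sigma+d/\delta\rceil$ and $N=4K+1$. Keep a Poisson number of observations with mean $n-n^{2/3}$, and output zero if this number exceeds $n$. Assign the retained observations at random to $N^{J+1}$ folds.

Each fold has two halves. Each half has a *main* sample of expected size $n_J/2$ and six *pilot* samples of expected size $n_J/\log n$; this defines $n_J$. Put $n_j=N^{J-j}n_J$ for $-1\le j\le J$. The expected number of main observations is $n_{-1}=(1-o(1))n$.

**Leaves.** In a leaf $L$, regress $W$ on polynomials of degree at most $\lceil\alpha\rceil$ in $(x-x_L)/\ell$, separately in each pilot sample. Replace the fit by zero if its sample count, or the least eigenvalue of its normalized Gram matrix, is below half the population lower bound implied by Assumption 2.4.

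For an entry $\Phi$ of $T$ or $w$, put

$$\Phi^{(1)}(\nu,W)=\Phi(\nu)+\nabla\Phi(\nu)\cdot(W-\nu).$$

Its *polarization* is the symmetric function of $\nu_1,\dots,\nu_6$, affine in each, that equals $\Phi^{(1)}(\nu,W)$ when all six equal $\nu$. For a main observation $i$, evaluate the polarization at $W_i$ and at the six pilot fits at $X_i$ from the same half. This defines $\hat\Phi_i$, and hence $\hat T_i$ and $\hat w_i$.

Let $\phi_L$ list the monomials in $(x-x_L)/\ell$ of degree at most $2\lceil\alpha\rceil$. In half $b\in\{1,2\}$, sum over the main observations in $L$ to form

$$F_b[v]=\frac2{n_J}\sum_i\omega(X_i)\{2z\,\hat w_i\cdot f(X_i)-f(X_i)^\top\hat T_if(X_i)\},$$

$$\gamma_b(v)=\frac2{n_J}\sum_i\phi_L(X_i)\otimes\{\hat T_if(X_i)-z\hat w_i\}.$$

Each fold yields one copy of

$$\hat Q_L[v]=\tfrac12(F_1[v]+F_2[v])+\mathrm i\,\ell^{-d}\gamma_1(v)\cdot\gamma_2(v). \tag{5}$$

In (4) we take $Q_L=\mathbb E\hat Q_L$.

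**Nodes.** Substituting estimates into (4) would accumulate bias over many cubes. Given $N$ independent copies of $\hat Q_I$, we instead construct linear maps $H_k:\mathbb C\oplus\Pi\to\Pi$ by $H_0=0$ and

$$H_{k+1}=H_k-(\hat G^++\mathrm i\lambda_j)^{-1}\{\hat Q^\Pi(\mathrm{Id}+H_k)+\mathrm i\lambda_jH_k\}. \tag{6}$$

Each step uses one fresh copy for $\hat Q^\Pi$ and another for $\hat G$. The matrix $\hat G^+$ is $\hat G$ with its imaginary part replaced by its positive semidefinite part.

Two independent runs of $K$ steps give $H$ and $H'$. With the remaining copy $\hat Q$, form

$$v\mapsto\hat Q[v+Hv,\,v+H'v]+\mathrm i\lambda_j\,Hv\cdot H'v.$$

Average over the $N$ cyclic assignments of copies to roles, and call the result $\hat S_I$. Summing these forms over siblings gives one copy of $\hat Q$ at their parent.

At the root this produces $\hat\Psi_\theta=\hat S_{\rm root}[(1,0)]$. With $\hat n$ the number of main observations, our estimator is

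$$\hat\psi=\frac{n_{-1}}{\hat n\vee1}\cdot\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\hat\Psi_\theta\,d\theta,\quad\text{truncated to }[-2,2].$$

### 3.4 THEORETICAL ANALYSIS

**Theorem 3.2 (Uniform rate)** *Let $0<r\le1/2$ and $r<s/d$. There is a constant $C$, depending only on $d,\alpha,\beta,r,c_0,\Lambda$, such that for every weight $\omega$,*

$$\sup_{P\in\mathcal P}\mathbb E_P(\hat\psi-\psi)^2\le Cn^{-2r}.$$

*In particular, if $\alpha>d/4$ and $\alpha+\beta>d/2$, the bound is $C/n$.*

The proof is in Appendix B. Above the threshold, Chebyshev's inequality gives confidence intervals of length $O(n^{-1/2})$ that are valid over all of $\mathcal P$. The next result shows that this robustness has no first-order cost where the effect is nonzero.

**Theorem 3.3 (Oracle equivalence)** *Let $s>d/2$ and $r=1/2$. For every fixed $P\in\mathcal P$ with $\Pr\{\tau(X)=0\}=0$,*

$$\hat\psi=\frac1n\sum_{i=1}^n\omega(X_i)\Gamma_i+o_P(n^{-1/2}).$$

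*Hence $\sqrt n(\hat\psi-\psi)$ is asymptotically normal with mean zero and variance $\operatorname{Var}\{\omega(X)\Gamma\}$.*

The proof is in Appendix C. No margin condition is needed, so $\tau$ may be arbitrarily flat near its zeros. If the variance is positive, applying the estimator to a fixed number of disjoint equal subsamples gives an asymptotically exact Student interval.

For the converse, let $R_n$ be the minimax root-mean-square error for the ATE over $\mathcal P$.

**Theorem 3.4 (Lower bounds)** *For every $\epsilon>0$:*

1. $R_n\gtrsim n^{-1/2}+n^{-(\alpha+\beta)/d-\epsilon}$.
2. *If $\beta\le2\alpha$, then $R_n\gtrsim n^{-2\alpha/d-\epsilon}$.*
3. *If $\alpha<d/4$, then $R_n\gtrsim n^{-(\beta+2\alpha)/(2\beta+d)-\epsilon}$. This holds even when $X$ is uniform, $e\equiv1/2$, $\tau\ge0$, and $\mu$ has bounded $\beta$-Hölder norm.*

The proof is in Appendix D. The exponent in part 3 is below $1/2$ for every $\beta$. Combining Theorems 3.2 and 3.4 gives the following.

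**Corollary 3.5 (Sharp threshold)** *If $s>d/2$, then $R_n\asymp n^{-1/2}$. If $s<d/2$, then $\sqrt nR_n$ diverges at a polynomial rate. Whenever $\beta\le2\alpha$ or $\alpha\ge d/4$,*

$$R_n=n^{-\min(1/2,\;s/d)+o(1)}.$$

Part 3 shows what changes when relevance is dropped. If $|\tau|$ is bounded below, then $\tau$ is a smooth function of $\mu$, and a standard one-step estimator attains the root-$n$ rate once $\mu$ is smooth enough. Without that bound, no finite smoothness of $\mu$ suffices. As $\alpha\downarrow0$, the exponent in part 3 tends to $\beta/(2\beta+d)$, the exponent for estimating an entire regression function.

### 3.5 LEARNING TREATMENT RULES

**Corollary 3.6** *Let $s>d/2$, let $\mathcal D$ be a finite set of measurable treatment rules, and let $\epsilon\in(0,1/2)$. One can select a rule whose mean outcome is within $C\{\log(|\mathcal D|/\epsilon)/n\}^{1/2}$ of the best in $\mathcal D$, with probability at least $1-\epsilon$ under every $P\in\mathcal P$.*

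*Proof.* Split the sample into $\lceil8\log(|\mathcal D|/\epsilon)\rceil$ blocks; the claim is trivial if there are more blocks than observations. By Theorem 3.2, each block estimates the gain of a given rule to the stated order with probability at least $3/4$. By Hoeffding's inequality, the median over blocks fails with probability at most $\epsilon/|\mathcal D|$. Select the rule with the largest median. ∎

## 4 DISCUSSION

Root-$n$ estimation of the average effects of a hidden treatment requires the treatment mechanism to be smooth, but does not require it to be identified.

Three questions remain open. We have not decided whether the exact root-$n$ rate is attainable at $s=d/2$. When $\alpha<d/4$ and $\beta>2\alpha$, we know that it is unattainable, but our exponents do not match. When $\tau$ vanishes with positive probability, we have the rate and conservative intervals but no limit law.

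The estimator uses the model constants for tuning and splits the sample heavily. We have not evaluated it numerically.

## REFERENCES

- R. Abou-Chacra, D. J. Thouless, and P. W. Anderson. A selfconsistent theory of localization. *Journal of Physics C*, 6, 1973.
- Anonymous. Latent Causal Forest: Estimating heterogeneous treatment effects under a hidden treatment. Manuscript under double-blind review, n.d.
- P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
- A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara. Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291, 2023.
- F. J. DiTraglia and C. García-Jimeno. Mis-classified, binary, endogenous regressors: Identification and inference. NBER working paper, 2017.
- H. Guo, A. Ghassami, I. Shpitser, and E. L. Ogburn. Functional estimation under proxy-based full-law identification. arXiv:2609.15899, 2026.
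- Y. Hou and Z. Li. Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623, 2026.
- Y. Hu. Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. *Journal of Econometrics*, 144, 2008.
- P. F. Lazarsfeld and N. W. Henry. *Latent Structure Analysis*. Houghton Mifflin, 1968.
- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.
- A. Mahajan. Identification and estimation of regression models with misclassification. *Econometrica*, 74, 2006.
- A. Nemirovski. Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour 1998)*. Springer, 2000.
- W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
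- J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.
- J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.
- Y. Zhou and E. Tchetgen Tchetgen. Causal inference with a hidden treatment. arXiv:2405.09080, 2024; revised 2026.

## A PROOF OF LEMMA 3.1

Work conditionally on $X=x$, and put $\Delta_g=g_1-g_0$ and $\Delta_h=h_1-h_0$. Let $D$, $C_A$, $C_Z$ be the covariances of $(A,Z)$, $(A,Y)$, $(Z,Y)$. Let $M$ be the mixed third central moment of $(A,Z,Y)$. Assumption 2.2 gives

$$D=e(1-e)\Delta_g\Delta_h,\quad C_A=e(1-e)\Delta_g\tau,\quad C_Z=e(1-e)\Delta_h\tau,\quad M=(1-2e)D\tau.$$

With $\zeta_0=-e\Delta_g$ and $\zeta_1=(1-e)\Delta_g$, it follows that

$$q(\zeta):=C_Z\zeta^2-M\zeta-DC_A=C_Z(\zeta-\zeta_0)(\zeta-\zeta_1).$$

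The circle $\zeta=1+\exp(\mathrm i\theta)$ encloses $\zeta_1$ but not $\zeta_0$, and stays at distance at least $c_0^2$ from both. Define

$$t=(\zeta-1)Dq(\zeta),\qquad b=(\zeta-1)q'(\zeta),\qquad a=\frac1D\Big(\frac1{\zeta-\zeta_0}+\frac1{\zeta-\zeta_1}\Big).$$

Then $ta=b$, including when $\tau=0$. By the residue theorem,

$$\frac1{2\pi}\int_0^{2\pi}ta^2\,d\theta=\frac1{2\pi\mathrm i}\oint q'(\zeta)\,a\,d\zeta=\frac{C_Z(\zeta_1-\zeta_0)}D=\tau.$$

Set

$$T=\begin{pmatrix}\operatorname{Re}t&-\operatorname{Im}t\\-\operatorname{Im}t&-\operatorname{Re}t\end{pmatrix},\qquad w=\begin{pmatrix}\operatorname{Re}b\\-\operatorname{Im}b\end{pmatrix},\qquad u=\begin{pmatrix}\operatorname{Re}a\\\operatorname{Im}a\end{pmatrix}.$$

Then $Tu=w$, $u^\top Tu=\operatorname{Re}(ta^2)$ and $T^2=|t|^2\mathrm{Id}$, where $|t|\asymp|\tau|$. The function $a$ involves only $e,\Delta_g,\Delta_h$, with denominators bounded away from zero, so it is $\alpha$-Hölder.

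Finally, $D,C_A,C_Z,M$ have degrees $2,2,2,3$ in $\mu$. The last three are linear in the moments involving $Y$, and $D$ does not involve those moments. ∎

## B PROOF OF THEOREM 3.2

Replacing $\beta$ by $\min(\alpha,\beta)$, we may assume that $\beta\le\alpha$ and $s=\alpha+\beta$. Because of the truncation, we may take $n$ large. We may also ignore the event that the Poisson count exceeds $n$, which has probability $O(\exp(-cn^{1/3}))$. Different subsamples, and data in disjoint cubes, are then independent. Implied constants do not depend on $n,P,\omega,\theta$ or, until it is chosen, $C_0$.

The side lengths satisfy

$$\tfrac12\ell_j^{1+\delta}\le\ell_{j+1}\le\min(\ell_j^{1+\delta},\ell_j/2),\qquad\sum_jC^j\ell_j^c<\infty\quad\text{for all }C,c>0.$$

Let $u_I$ be the Taylor polynomial of $u$ at $x_I$, of degree $\lceil\alpha\rceil-1$. If $I'$ is a child of a level-$j$ cube $I$, then

$$|f|_{I'}\le(1+C2^{-j})|f|_I,\qquad|u_{I'}-u_I|_{I'}\lesssim(2^j\ell_j)^\alpha. \tag{7}$$

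For the first bound, the center moves by $O(2^{-j})$ times the scale $2^j\ell_j$, and this scale is nonincreasing in $j$. The second is Taylor's theorem. Equivalence of norms on polynomials also gives

$$\sup_I|f|\lesssim|f|_I\lesssim C^j\Big(\ell_j^{-d}\int_I|f|^2\Big)^{1/2}. \tag{8}$$

At node $I$ we use the norm $\|(z,f)\|_I^2=|z|^2+|f-zu_I|_I^2$ and the corresponding Frobenius norm $|\cdot|$ on matrices. For a random matrix $V$, write $\|V\|_2=(\mathbb E|V|^2)^{1/2}$ and $\operatorname{sd}(V)=\|V-\mathbb EV\|_2$.

### B.1 THE LEAVES

Put $\eta=\ell^s$, $v_L=(1,u_L)$ and $\mathcal E_L(f)=\bar f^\top(\operatorname{Im}G_L)f$. By (3), $\eta\le n^{-\delta}\rho$. Let

$$\Gamma_\theta=2w^{(1)}(\mu,W)\cdot u-u^\top T^{(1)}(\mu,W)\,u,$$

with functions evaluated at $X$.

**Lemma B.1** *The form $Q_L$ is dissipative, $|G_L|\lesssim\ell^d$, and*

$$\Big|Q_L[v_L]-\int_Lp\,\omega\,u^\top Tu\Big|\lesssim\eta\ell^d, \tag{9}$$

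$$\int_L|Tf|\lesssim\{\ell^d\mathcal E_L(f)\}^{1/2}+\ell^{d+\beta}|f|_L, \tag{10}$$

$$|Q_L[v_L,f]|^2\lesssim\eta\ell^d\{\mathcal E_L(f)+\eta\ell^d|f|_L^2\}, \tag{11}$$

$$\operatorname{sd}\big(\hat Q_L[(z,f),(z',f')]\big)\lesssim(\ell^d/n_J)^{1/2}\big(|z|+\sup_L|f|\big)\big(|z'|+\sup_L|f'|\big). \tag{12}$$

*Moreover, uniformly in $L$, and summing over the fold's main observations in $L$,*

$$\operatorname{Var}\Big(\operatorname{Re}\hat Q_L[v_L]-n_J^{-1}\sum_i\omega(X_i)\Gamma_{\theta,i}\Big)=o(\ell^d/n_J). \tag{13}$$

*Proof.* **Pilots.** Let $\kappa=\log n/(n_J\ell^d)$. Since $N^{J+1}$ is at most a power of $\log n$, we have $\kappa\le n^{-\delta/2}$. By Poisson tails and Hoeffding's inequality, a pilot is replaced by zero with probability $O(\exp(-c/\kappa))$.

Otherwise the pilot reproduces polynomials, and its weights have bounded absolute sum. It is therefore bounded. Its mean $\bar\mu$ differs from $\mu$ by $O(\ell^\alpha)$ in the first three coordinates and by $O(\ell^\beta)$ in the rest. The difference between its coefficients and the population least-squares coefficients is a bounded inverse Gram matrix times an average of bounded centered vectors. Its pointwise variance is thus $O(\kappa)$.

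Independence of the six pilots gives

$$\mathbb E[\hat\Phi_i\mid X_i]=\Phi^{(1)}(\bar\mu,\mu)=\Phi(\mu)+O(\eta). \tag{14}$$

The error is $O(\ell^{\alpha+\beta})$ because $\Phi$ is linear in its last four arguments.

**Variances.** Given the pilots and $X_i$, the mean of $\hat\Phi_i$ is the polarization with $W$ replaced by $\mu$. Expand it around $(\bar\mu,\dots,\bar\mu)$. Each linear term has coefficient $\frac16\nabla^2\Phi(\bar\mu)(\mu-\bar\mu)=O(\ell^\beta)$. Every higher term contains at least two independent, centered, bounded factors. This conditional mean therefore has variance $O(\ell^{2\beta}\kappa+\kappa^2)=o(1/(n_J\ell^d))$.

Now consider $n_J^{-1}\sum_iy(X_i)\hat\Phi_i$ for a deterministic $|y|\le1$. Its variance given the pilots is $O(\ell^d/n_J)$, and the variance of its conditional mean is $o(\ell^d/n_J)$. If we subtract $\Phi^{(1)}(\mu(X_i),W_i)$ from each $\hat\Phi_i$, the total variance is $o(\ell^d/n_J)$, because the pilots converge to $\mu$ in mean square. Since $u_L-u=O(\ell^\alpha)$ on $L$, this proves (13). It also proves (12) for $F_1$ and $F_2$.

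For bounded arguments, $\gamma_1$ and $\gamma_2$ are independent, with means $O(\ell^d)$ and variances $O(\ell^d/n_J)=O(\ell^{2d})$. This proves (12) for their product term.

**Means.** Let $\gamma=\mathbb E\gamma_1$. Then $\mathcal E_L(f)=\ell^{-d}|\gamma(f)|^2\ge0$ and $|G_L|\lesssim\ell^d$. By (14) and $w=Tu$,

$$\gamma(z,f)=\int_Lp\,\phi_L\otimes T(f-zu)+O\big(\eta\ell^d(|z|+|f|_L)\big).$$

In particular, $|\gamma(v_L)|\lesssim\ell^{d+\alpha}$. Now (9) follows from

$$2w\cdot u_L-u_L^\top Tu_L=u^\top Tu-(u-u_L)^\top T(u-u_L).$$

On $L$, the matrix $T$ is within $O(\ell^\beta)$ of a polynomial $T_L$ of degree at most $\lceil\alpha\rceil$. The coordinates of $T_Lf$ lie in the span of $\phi_L$, and $\int_Lp\,\phi_L\phi_L^\top\succeq c\,\ell^d\,\mathrm{Id}$. Hence

$$\int_L|T_Lf|\lesssim\Big|\int_Lp\,\phi_L\otimes T_Lf\Big|\lesssim|\gamma(f)|+\ell^{d+\beta}|f|_L,$$

which gives (10). Finally,

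$$|Q_L[v_L,f]|\lesssim\ell^\alpha\int_L|Tf|+\eta\ell^d|f|_L+\ell^\alpha|\gamma(f)|.$$

Together with (10) and $\ell^{2\alpha}\le\eta$, this gives (11). ∎

### B.2 THE POPULATION RECURSION

Let $U_I=\mathrm{Id}-(G_I+\mathrm i\lambda_j)^{-1}Q_I^\Pi$. This maps $v$ to $v+\xi$, where $\xi$ is the stationary point defining $S_I(Q_I)[v]$.

**Lemma B.2** *We have $|\Psi_\rho-\Psi|\lesssim\rho$. As a map from the norm of the parent of $I$ to the norm of $I$, $U_I$ has operator norm at most $1+\vartheta_j$. Here $(\vartheta_j)$ is summable and does not depend on $n$ or $C_0$. At the root, both norms are the root norm.*

*Proof.* For families $\xi=(\xi_I)$ of polynomials indexed by cubes, define

$$\langle\xi,\xi'\rangle=\sum_j\ell_j^{d-2\sigma}\sum_{I\text{ at level }j}\xi_I\cdot\xi'_I,\qquad\|\xi\|^2=\langle\bar\xi,\xi\rangle,\qquad\mathcal F\xi=\sum_I\xi_I1_I.$$

By (7) and $\sum_j\ell_j^\sigma<\infty$, a family supported on levels at most $J$ satisfies

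$$\sum_L\ell^d|(\mathcal F\xi)_L|_L^2\lesssim\|\xi\|^2. \tag{15}$$

Fix a cube $I$ and a real $v=(z,f)$ with $z\in\{0,1\}$. Over families supported on $I$ and its descendants down to level $J$, consider

$$\sum_{L\subset I}Q_L[(z,f+(\mathcal F\xi)_L)]+\mathrm i\rho\langle\xi,\xi\rangle.$$

Its Hessian has positive definite imaginary part, so it has a unique stationary point $\xi^*$. Eliminating variables from the leaves upward shows that the stationary value is $S_I(Q_I)[v]$. Back-substitution shows that $(z,f+(\mathcal F\xi^*)_L)$ is obtained from $v$ by applying the maps $U$ along the path from $I$ to $L$.

Call a real family $\xi^\circ$ *admissible* if $f+(\mathcal F\xi^\circ)_L=zu_L$ on every leaf in $I$. Put $y=\mathcal F(\xi^*-\xi^\circ)$ and $\mathcal E=\sum_L\mathcal E_L(y_L)$. Stationarity says that, for every $\xi$,

$$\sum_L\big\{zQ_L[v_L,(\mathcal F\xi)_L]+y_L^\top G_L(\mathcal F\xi)_L\big\}+\mathrm i\rho\langle\xi^*,\xi\rangle=0.$$

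Take the imaginary part with $\xi=\bar\xi^*-\xi^\circ$. Then use $\xi=\xi^*-\xi^\circ$ to simplify the stationary value. This gives

$$\mathcal E+\rho\|\xi^*\|^2=\rho\operatorname{Re}\langle\xi^*,\xi^\circ\rangle-z\operatorname{Im}\sum_LQ_L[v_L,\bar y_L], \tag{16}$$

$$S_I(Q_I)[v]=z\sum_L\big\{Q_L[v_L]+Q_L[v_L,y_L]\big\}+\mathrm i\rho\langle\xi^*,\xi^\circ\rangle. \tag{17}$$

Write $|I|$ for the volume of $I$. By (11), (15) and Cauchy–Schwarz, both sums involving $y_L$ or $\bar y_L$ are at most

$$C(\eta|I|)^{1/2}\big(\mathcal E+\eta\|\xi^*-\xi^\circ\|^2\big)^{1/2}.$$

Since $\eta\le\rho$, equation (16) and Young's inequality yield

$$\mathcal E+\rho\|\xi^*\|^2\lesssim\rho(\|\xi^\circ\|^2+|I|). \tag{18}$$

For $v=(1,u_I)$, take $\xi_I^\circ=0$ and the Taylor increments $\xi^\circ_{I'}=u_{I'}-u_{\text{parent}(I')}$ below $I$. By (7),

$$\|\xi^\circ\|^2\lesssim|I|\sum_k\ell_{k+1}^{-2\sigma}(2^k\ell_k)^{2\alpha}\lesssim|I|,$$

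because $(1+\delta)\sigma<\alpha$. Thus (18) gives $|\xi_I^*|_I\lesssim\ell_j^\sigma$.

On $\Pi$, the map $U_I$ equals $\mathrm i\lambda_j(G_I+\mathrm i\lambda_j)^{-1}$, which is a contraction. Its norm for $\|\cdot\|_I$ is therefore at most $1+C\ell_j^\sigma$. By (7), passing from the parent's norm to that of $I$ costs a factor $1+C2^{-j}+C(2^j\ell_{j-1})^\alpha$. This proves the second claim.

At the root, take $v=(1,0)$, $\xi^\circ_{\rm root}=u_{\rm root}$ and the same increments. Then (9), (17) and (18) give

$$\Psi_\rho-\Psi=\mathrm i\rho\langle\xi^*,\xi^\circ\rangle+O(\sqrt{\eta\rho}),\qquad\|\xi^*\|+\|\xi^\circ\|\lesssim1. \tag{19}$$

This proves the first claim. ∎

### B.3 ONE NODE

At a node, omit the subscripts $I$ and $j$, and put

$$\Xi=\hat Q-Q,\qquad\varepsilon=\|\Xi^\Pi\|_2/\lambda,\qquad\varepsilon_0=|\mathbb E\Xi^\Pi|/\lambda,\qquad\chi=1+|G|/\lambda.$$

Let $\Xi_{\rm av}$ be the average of the $N$ copies of $\Xi$.

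**Lemma B.3** *If $\varepsilon\le1$ and $\varepsilon^{K-1}\chi\lesssim1$, then $\hat S=S(Q)+U^\top\Xi_{\rm av}U+\mathrm{Rem}$, where*

$$\|\mathrm{Rem}\|_2\lesssim\lambda\varepsilon^2,\qquad|\mathbb E\,\mathrm{Rem}|\lesssim\lambda(\varepsilon_0^2+\varepsilon^{2K}\chi^2).$$

*Proof.* Let $G_\lambda=G+\mathrm i\lambda$ and $\Delta_k=H_k-(U-\mathrm{Id})$. In step $k$, put $V=\hat G^+-G$ and $\hat R=(G_\lambda+V)^{-1}$. Then $\|\hat R\|\le1/\lambda$ surely. Projection onto the positive semidefinite cone is nonexpansive, so $\|V\|_2\le\lambda\varepsilon$.

Equation (6) gives

$$\Delta_{k+1}=\hat RV\Delta_k-\hat R\,\Xi^\Pi(U+\Delta_k),$$

$$G_\lambda\Delta_{k+1}=V\hat R\,G_\lambda\Delta_k-(\mathrm{Id}-V\hat R)\,\Xi^\Pi(U+\Delta_k).$$

Here $(V,\hat R)$, $\Xi^\Pi$ and $\Delta_k$ are mutually independent. For $D_k=(\Delta_k,G_\lambda\Delta_k/\lambda)$, it follows that

$$|D_0|\lesssim\chi,\qquad\|D_{k+1}\|_2\lesssim\varepsilon\|D_k\|_2+\varepsilon,\qquad|\mathbb ED_{k+1}|\lesssim\varepsilon|\mathbb ED_k|+\varepsilon_0.$$

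Since $K$ is fixed, $\|D_K\|_2\lesssim\varepsilon$ and $|\mathbb ED_K|\lesssim\varepsilon_0+\varepsilon^K\chi$.

Let $\Delta$ and $\Delta'$ be the errors of the two runs. Completing the square shows that the output of one assignment is the symmetric part of

$$S(Q)+\Delta^\top G_\lambda\Delta'+(U+\Delta)^\top\Xi\,(U+\Delta').$$

The matrices $\Delta,\Delta',\Xi$ are independent, and $\Delta,\Delta'$ take values in $\Pi$. Apart from $U^\top\Xi U$, every term containing $\Xi$ therefore involves only $\Xi^\Pi$. Both bounds follow by multiplying the estimates above, and averaging over assignments preserves them. ∎

### B.4 PROPAGATION TO THE ROOT

Add a level $-1$, with $\ell_{-1}=1$, that carries $S_{\rm root}(Q_{\rm root})$ and its estimate. For random matrices indexed by the level-$j$ cubes, define the seminorm

$$[V]_j=\max_I\max\big\{(n_j/\ell_j^d)^{1/2}\operatorname{sd}(V_I),\;n^{1/2}\ell_j^{-d}|\mathbb EV_I|\big\}.$$

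Then $\|V_I\|_2\le2[V]_j(\ell_j^d/n_j)^{1/2}$. Let $x_j=[\Xi]_j$. By (12), $x_J\lesssim1$.

For $\ell\le x\le1$ we have $n^{r-1/2}x^{2\sigma-d/2-\delta}\le1$. Indeed, the left side is monotone in $x$, and the bound holds at both endpoints by $r\le1/2$, (3) and $n\ell^d\ge1$. Since $n_j\gtrsim nN^{-j}$, the largest value $\varepsilon_{(j)}$ of $\varepsilon$ at level $j$ satisfies

$$\varepsilon_{(j)}\lesssim C_0^{-1}N^{j/2}\ell_j^\delta[\Xi^\Pi]_j\lesssim C_0^{-1}\ell_j^{\delta/2}[\Xi^\Pi]_j. \tag{20}$$

Each child contributes $O(\lambda_{j+1})$ to $G_I$. Hence $\chi\lesssim(\ell_j/\ell_{j+1})^{2\sigma}\lesssim\ell_j^{-2\sigma\delta}$ for $j<J$. At the leaves, $\chi\lesssim1$ by (3).

Suppose that $\varepsilon_{(j)}\le\ell_j^{\delta/2}$. Our choice of $K$ gives $\varepsilon^{2K-2}\chi^2\lesssim\ell_j^d$. Lemma B.3 and $N^j\ell_j^d\lesssim1$ then give

$$\operatorname{sd}(\mathrm{Rem})\lesssim\varepsilon_{(j)}x_j(\ell_j^d/n_j)^{1/2},\qquad|\mathbb E\,\mathrm{Rem}|\lesssim\varepsilon_{(j)}x_j\,\ell_j^dn^{-1/2}.$$

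Let $\mathcal A_j$ be the linear operation that averages $N$ independent copies, applies $V\mapsto U^\top VU$, and sums over siblings. Averaging divides variances by $N$, and variances add over siblings. By Lemma B.2,

$$\Xi_{j-1}=\mathcal A_j\Xi_j+\mathcal R_j,\qquad[\mathcal A_jV]_{j-1}\le(1+\vartheta_j)^2[V]_j,\qquad[\mathcal R_j]_{j-1}\lesssim\varepsilon_{(j)}x_j. \tag{21}$$

The middle bound holds whenever each copy of $V_I$ depends only on its own folds' data in $I$. Consequently,

$$x_{j-1}\le(1+\vartheta_j)^2x_j+CC_0^{-1}\ell_j^{\delta/2}x_j^2.$$

Both $\sum_j\vartheta_j$ and $\sum_j\ell_j^{\delta/2}$ are finite. For a sufficiently large $C_0$, downward induction shows that all $x_j$ are bounded by one constant. By (20), the supposition $\varepsilon_{(j)}\le\ell_j^{\delta/2}$ holds at every step of this induction.

Thus $\|\hat\Psi_\theta-\Psi_\rho\|_2\lesssim n^{-1/2}$. Lemmas 3.1 and B.2 and Minkowski's inequality give

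$$\Big\|\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\hat\Psi_\theta\,d\theta-\psi\Big\|_2\lesssim n^{-r}.$$

Finally, $\|\hat n/n_{-1}-1\|_2\lesssim n^{-1/2}$, and the event $\hat n<n_{-1}/2$ has exponentially small probability. Normalization and truncation therefore preserve the bound. ∎

## C PROOF OF THEOREM 3.3

Fix $P$ and $\theta$. Now $\rho\asymp n^{-1/2}$ and $\eta=o(\rho)$.

**Step 1: the stationary functions converge.** Fix $I$ and $v$ as in the proof of Lemma B.2. There is an admissible family of bounded norm: put $zu_I-f$ at $I$ and $z$ times the Taylor increments below it. By (10), (15) and (18), $\int_I|Ty|\to0$.

The functions $y$ are uniformly bounded, by back-substitution and $\prod_j(1+\vartheta_j)<\infty$. Since $T$ is invertible almost everywhere, $y\to0$ in measure. Hence

$$\int_I|y|^2\to0. \tag{22}$$

**Step 2: the real part of the bias is negligible.** Work at the root with $v=(1,0)$, in the Hilbert space of families on the infinite tree. The map $\mathcal F$ is bounded from this space to $L^2$. The sequence $\xi^*$ is bounded; let $\xi^\infty$ be any weak subsequential limit. By (22), $\mathcal F\xi^\infty=u$, and so $\mathcal F\operatorname{Re}\xi^\infty=u$.

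Let $u^{(k)}$ equal $u_I$ on each level-$k$ cube $I$. Define a real family $\xi^{(k)}$ as follows. On levels below $k$, it equals $\operatorname{Re}\xi^\infty$. At level $k$, it is chosen so that levels $0,\dots,k$ sum to $u^{(k)}$. On levels above $k$, it consists of Taylor increments.

At level $k$, it differs from $\operatorname{Re}\xi^\infty$ by a piecewise polynomial whose $L^2$ norm is $O(\ell_k^\alpha+\ell_{k+1}^\sigma)$. By (8), this difference has family norm at most

$$C^{k+1}\ell_k^{-\sigma}(\ell_k^\alpha+\ell_{k+1}^\sigma)\to0.$$

The tails of both families also tend to zero. Thus $\xi^{(k)}\to\operatorname{Re}\xi^\infty$ in norm.

For $J\ge k$, the truncation of $\xi^{(k)}$ at level $J$ is admissible. Insert it in (16), divide by $\rho$, and pass to the limit along the subsequence. This gives

$$\|\xi^\infty\|^2\le\liminf\|\xi^*\|^2\le\langle\operatorname{Re}\xi^\infty,\xi^{(k)}\rangle.$$

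Letting $k\to\infty$ shows that $\|\xi^\infty\|\le\|\operatorname{Re}\xi^\infty\|$, so $\xi^\infty$ is real. Therefore $\operatorname{Im}\xi^*\to0$ weakly. The Taylor family in (19) converges in norm, and so

$$\operatorname{Re}\Psi_\rho-\Psi=-\rho\langle\operatorname{Im}\xi^*,\xi^\circ\rangle+o(\rho)=o(n^{-1/2}).$$

**Step 3: the nonlinear errors are negligible.** Define $\mathrm{Lin}_J=\Xi_J$ and $\mathrm{Lin}_{j-1}=\mathcal A_j\mathrm{Lin}_j$, and put $a_j=[\Xi-\mathrm{Lin}]_j$. By (20) and (21),

$$a_J=0,\qquad a_{j-1}\le(1+\vartheta_j)^2a_j+C\ell_j^{\delta/2}\big(a_j+[\mathrm{Lin}^\Pi]_j\big).$$

Hence $a_{-1}\lesssim\sum_j\ell_j^{\delta/2}[\mathrm{Lin}^\Pi]_j$. The seminorms in this sum are uniformly bounded by (21).

For fixed $j$, an entry of $\mathrm{Lin}_I^\Pi$ is a sum of independent, centered, averaged leaf errors. One argument of each leaf error is $(0,y_L)$, where $y$ arises from a fixed $(0,f)$ at a child of $I$. The other argument is bounded. By (12), norm equivalence on each leaf, and (22), the variance is at most

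$$Cn_j^{-1}\sum_{L\subset I}\ell^d\sup_L|y|^2\lesssim n_j^{-1}\int_I|y|^2=o(1/n_j).$$

Thus $[\mathrm{Lin}^\Pi]_j\to0$ for each $j$. Dominated convergence gives $a_{-1}\to0$.

**Step 4: the linear term.** The quantity $\mathrm{Lin}_{-1}[(1,0)]$ is the sum of the fold-averaged leaf errors at $(1,u_L+y_L)$. By (12) and (22), dropping $y_L$ costs $o(n^{-1/2})$ in $L^2$. Now use (13), Steps 2 and 3, and $\mathbb E[\omega(X)\Gamma_\theta]=\Psi$ to obtain

$$\Big\|\operatorname{Re}\hat\Psi_\theta-\frac1{n_{-1}}\sum_{i\ \rm main}\omega(X_i)\Gamma_{\theta,i}\Big\|_2=o(n^{-1/2}).$$

By Appendix B, the left side is $O(n^{-1/2})$ uniformly in $\theta$, so we may integrate over $\theta$. The main observations form a subset of size $(1-o_P(1))n$, chosen independently of the data. With $\Gamma^\circ=(2\pi)^{-1}\int\Gamma_\theta\,d\theta$, it follows that

$$\hat\psi=\frac1n\sum_{i=1}^n\omega(X_i)\Gamma^\circ_i+o_P(n^{-1/2}).$$

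**Step 5: $\Gamma^\circ=\Gamma$.** Fix $x$ with $\tau(x)\ne0$. Both scores are affine in $W$. Hold their coefficients fixed, and perturb the seven latent values $(e,g_0,g_1,h_0,h_1,m_0,m_1)$ by $O(t)$. Use primes for perturbed quantities.

By (1), the mean of $\Gamma$ becomes $\tau'+O(t^2)$. By (2), the mean of $\Gamma^\circ$ becomes

$$\tau'-\frac1{2\pi}\int_0^{2\pi}(u-u')^\top T'(u-u')\,d\theta+O(t^2)=\tau'+O(t^2).$$

The map from the seven latent values to $\mu\in\mathbb R^7$ has a smooth local inverse. Indeed, the simple roots of $q$ determine $e$ and $\Delta_g$. Then $D$ and $C_A$ determine $\Delta_h$ and $\tau$, and the three means determine the rest. The affine function $\Gamma^\circ-\Gamma$ therefore has zero value and zero gradient at $\mu$, so it vanishes. ∎

## D PROOF OF THEOREM 3.4

The bound $n^{-1/2}$ follows by comparing two laws with constant interior parameters that differ by $cn^{-1/2}$ in $m_1$. The other three bounds share one argument.

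**Moment matching.** For an integer $R\ge1$, a divided difference on $R+2$ points of $[1/2,3/2]$ annihilates polynomials of degree at most $R$, but not $1/t$. Its normalized positive and negative parts are probability measures $\nu_0,\nu_1$. They have equal moments through order $R$ and different means of $1/t$.

In this appendix, let $\ell$ be a new side length. Divide $[0,1]^d$ into $k=\ell^{-d}$ cells, and attach a parameter $t_c\in[1/2,3/2]$ to cell $c$. We construct laws $P_{\mathbf t}\in\mathcal P$ that give each cell probability $1/k$ and satisfy

$$\frac{dP_{\mathbf t}}{dP_{\mathbf 1}}=1+\sum_c(t_c-1)\varphi_c,\qquad|\varphi_c|\le\kappa, \tag{23}$$

$$\psi(P_{\mathbf t})=\frac1k\sum_c\Big(d_0+d_1t_c+\frac{d_2}{t_c}\Big)+o(|d_2|),\qquad|d_1|k^{-1/2}=o(|d_2|). \tag{24}$$

Here $\varphi_c$ is supported on cell $c$ and has mean zero under $P_{\mathbf 1}$.

Draw the $t_c$ independently, either all from $\nu_0$ or all from $\nu_1$. The cell labels of the observations have the same law under both mixtures. Given these labels, the cells are independent.

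In a cell with $m$ observations, the difference of the two mixture densities is a combination of the orthogonal products $\prod_{i\in S}\varphi_c(O_i)$ with $|S|>R$. Its coefficients are at most one in absolute value. Its squared $L^2$ norm is thus at most $\sum_{q>R}\binom mq\kappa^{2q}$. Since $\mathbb E\binom mq\le(n/k)^q/q!$, the total variation distance between the mixtures is at most

$$Ck\,(n\kappa^2/k)^{(R+1)/2}\qquad\text{if }n\kappa^2\le k.$$

Choose $\ell$ so that $n\kappa^2/k\asymp n^{-\delta}$, for an arbitrarily small $\delta>0$, and then choose $R$ large. The distance tends to zero. By (24) and Chebyshev's inequality, $\psi$ concentrates under the two priors around values separated by a multiple of $|d_2|$. An estimator with risk $o(|d_2|)$ would distinguish the mixtures, so $R_n\gtrsim|d_2|$.

**The families.** Let $e\equiv1/2$ and take $Y$ binary. Recode $A,Z,Y,A^*$ as $\pm1$, and let the conditional means of $A,Z,Y$ be $a_j+b_jA^*$ for $j=1,2,3$. In the original coding, $g_1-g_0=b_1$, $h_1-h_0=b_2$ and $\tau=b_3$. The observed density is $p/8$ times

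$$\begin{aligned}1&+a_1A+a_2Z+a_3Y+(a_1a_2+b_1b_2)AZ+(a_1a_3+b_1b_3)AY+(a_2a_3+b_2b_3)ZY\\&+(a_1a_2a_3+a_1b_2b_3+a_2b_1b_3+a_3b_1b_2)AZY.\end{aligned}$$

Within a cell, write $t=t_c$. Let $B\ge0$ be a fixed nonzero smooth bump of small amplitude, rescaled to have support inside the left half of the cell.

*Part 1.* Let $p=t$ on the left half and $p=2-t$ on the right half. Put

$$a_1=\ell^\alpha B/t,\quad a_2=0,\quad a_3=\ell^\beta B/t,\quad b_1=b_3=(1/4-a_1a_3)^{1/2},\quad b_2=1/(4b_1).$$

All three pair coefficients equal $1/4$, and the triple coefficient is $(a_1+a_3)/4$. The density is therefore affine in $t$, and (23) holds with $\kappa\asymp1$. Also,

$$p\tau=p/2-\ell^{\alpha+\beta}B^2/t+O(\ell^{2\alpha+2\beta}).$$

Thus (24) holds with $d_1=0$ and $|d_2|\asymp\ell^{\alpha+\beta}$, where $\ell\asymp n^{-(1+\delta)/d}$.

*Part 2.* With the same $p$, put

$$a_1=a_2=\ell^\alpha B/t,\quad a_3=0,\quad b_1=b_2=(1/4-a_1^2)^{1/2},\quad b_3=1/(4b_1).$$

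The density is again affine in $t$, and $p\tau=p/2+\ell^{2\alpha}B^2/t+O(\ell^{4\alpha})$. So $d_1=0$ and $|d_2|\asymp\ell^{2\alpha}$, with the same $\ell$. The function $b_3$ is $\beta$-Hölder because $\beta\le2\alpha$.

*Part 3.* Let $p=1$, $a_1=a_2=a_3=0$ and $v=1+\ell^\alpha B/t$. Put

$$b_1=v^{-1/2}/2,\qquad b_2=v^{1/2}/2,\qquad b_3=\ell^\beta Bt\,v^{1/2}.$$

Then

$$b_1b_2=1/4,\qquad b_1b_3=\ell^\beta Bt/2,\qquad b_2b_3=\ell^\beta B(t+\ell^\alpha B)/2.$$

The observed law is therefore $\beta$-Hölder in $x$ and affine in $t$, with $\kappa\asymp\ell^\beta$. Moreover,

$$\tau=\ell^\beta B\Big\{t+\frac{\ell^\alpha B}2-\frac{\ell^{2\alpha}B^2}{8t}+O(\ell^{3\alpha})\Big\}.$$

Hence $|d_1|\asymp\ell^\beta$ and $|d_2|\asymp\ell^{\beta+2\alpha}$. The last condition in (24) holds because $\alpha<d/4$. Here $\ell\asymp n^{-(1+\delta)/(2\beta+d)}$.

In all three families, the reference density is bounded below and $b_1,b_2$ are close to $1/2$. Assumptions 2.1–2.4 hold when the amplitude of $B$ is small enough. Taking $\delta$ small in terms of $\epsilon$ completes the proof. ∎
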